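\documentclass[aps,twocolumn]{revtex4}
\usepackage{amsmath,amssymb}
\newcommand{\be}{\begin{equation}}
\newcommand{\ee}{\end{equation}}
\newcommand{\av}[1]{\langle #1\rangle}

\begin{document}

\title{Sharp Limits on the Number of Pair Substitutions in NSRPS Entropy Estimates}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Non-sequential Recursive Pair Substitution (NSRPS) estimates the entropy of a text from the pair frequencies observed after $i$ substitutions. We ask how fast $i$ may grow with the text length $n$, for stationary ergodic sources with finite alphabet and positive entropy. The estimate is consistent for all these sources if $i\to\infty$ and $i\le n^{1/2+o(1)}$, and the exponent $1/2$ cannot be increased. If the substitutions are chosen from the probabilities of the source, then the estimate with $i=\lfloor n^\theta\rfloor$ is inconsistent for {\it every} such source when $1/\rho^2<\theta<1$. Here $\rho$ is the real root of $\rho^3=\rho+1$, and the exponent $1/\rho^2=0.5698\ldots$ is sharp as well. If they are chosen from the text itself, we prove instead that every long run almost surely has a step at which $i^{\rho^2-o(1)}$ kinds of pairs are needed to cover most of the text. Both extremal sources are randomly labelled Padovan sequences.
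\end{abstract}

\maketitle

\section{Introduction}

An entropy estimate based on observed frequencies has to balance two errors. If the strings that are counted are too short, correlations are missed and the estimate is too high. If they are too long, most of them are seen only once and it is too low. For blocks of fixed length $k$ the balance is known. The empirical block entropy per letter of a sample of $n$ letters tends to the entropy $h$ if $k\to\infty$ and $k\le(\log n)/h$, and it is too small if $k\ge(1+\epsilon)(\log n)/h$ \cite{ow,shields,debowski}. Throughout this paper, the text $(x_p)_{p\in\mathbb Z}$ is drawn from a stationary ergodic source with $m$ letters and entropy $h>0$. The sample is $x_1^n=x_1\ldots x_n$, and logarithms are to base 2.

In non-sequential recursive pair substitution (NSRPS) \cite{ebeling,grass}, also known as byte-pair encoding or Re-Pair \cite{repair}, the strings to be counted are chosen adaptively. Each step selects a pair of symbols with the most non-overlapping occurrences and replaces it, from left to right, by a new symbol. Let $S_i=a_1\ldots a_N$ be the sequence after $i$ steps. Let $n_{ab}$ be the number of indices $j$ with $a_ja_{j+1}=ab$, and put $n_a=\sum_b n_{ab}$. Grassberger \cite{grass} proposed to estimate $h$ by the conditional pair entropy per original letter, whose plug-in version is
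\be
 \hat h(n,i)={1\over n}\sum_{a,b}n_{ab}\log{n_a\over n_{ab}} .
 \label{est}
\ee
We call the estimate {\it consistent} if it tends to $h$ in probability.

On $1.48\times10^8$ characters of English, Grassberger had to stop after 6000 substitutions because too many pairs had become rare. The estimate was still falling at that point. Benedetto, Caglioti and Gabrielli \cite{bcg} proved that it tends to $h$ if first $n\to\infty$ and then $i\to\infty$. They concluded that $i$ may diverge sufficiently slowly with $n$, and asked how fast it can diverge. Calcagnile, Galatolo and Menconi \cite{cgm} pointed out that NSRPS lacks an analogue of the above theorem on blocks, and used an empirical stopping rule instead.

The question has two versions, since the list of substitutions can be obtained in two ways. The {\it sample list} is computed from $x_1^n$ and applied to $x_1^n$, with ties broken arbitrarily. The {\it source list}, which is the object studied in \cite{bcg}, is computed from the frequencies in the infinite text, with a fixed choice at ties. It is applied to the infinite text, and $S_i$ then consists of the symbols lying entirely within $x_1^n$. (Since $h>0$, infinite runs of one symbol have probability zero, so this is well defined.)

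Let $\rho=1.3247\ldots$ be the real root of $\rho^3=\rho+1$, the plastic number, and let
\be
 \theta^*=1/\rho^2=0.5698\ldots .
\ee
We shall prove the following.

(i) With either list, the estimate is consistent for every source if $i\to\infty$ and $i\le n^{1/2+o(1)}$.

(ii) With the source list and $i=\lfloor n^\theta\rfloor$, where $\theta^*<\theta<1$, it is inconsistent for every source. It falls below $h$ by a fixed amount, with probability bounded away from zero, for infinitely many $n$.

(iii) Both exponents are sharp, with either list. For a source with 28 letters the estimate is inconsistent for all $1/2<\theta<1$. For a source with 56 letters it is consistent whenever $i\to\infty$ and $i\le n^{\theta^*+o(1)}$.

We do not prove (ii) for the sample list. For that list we show that, for any $\gamma<\rho^2$, every long run almost surely has a step at which no $i^\gamma$ kinds of pairs cover nearly all of $S_i$. Here too the exponent is sharp.

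The square root in (i) is what one expects from counting parameters. Indeed, the plug-in entropy rate of a chain with $V$ states needs of order $V^2$ observations in the worst case \cite{han}. But that result does not apply here, because the chain is produced by the algorithm, and most of the $V^2$ pairs may be absent from it. The point of (ii) and (iii) is that the greedy rule permits a reduction to $V^{1.7548\ldots}$ relevant pairs at all scales, and no more.

Some of our tools are adapted from earlier work. Lemma 1 is a form of Lemma 2 of \cite{grass}. Lemma 2 follows the counting and coding arguments of Ornstein and Weiss \cite{ow,shields} (see \cite{grondin} for a recent result on sublinear parsings). Bounding the length of $S_i$ through the count of the most frequent pair is standard for Re-Pair \cite{navarro}. Lemma 4 belongs to the family of stick-breaking problems begun by de Bruijn and Erd\H os \cite{dbe,korsky}. A non-rigorous renormalization analysis of the pair frequencies was recently given in \cite{avalos}.

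We first express the error of Eq.~(\ref{est}) through the lengths of the pairs, which gives (i) (Sec.~II). We then show that long pairs cannot be avoided (Sec.~III), and finally construct the two extremal sources (Sec.~IV).

\section{NSRPS for finite samples}

We write $|a|$ for the number of letters spelled by a symbol $a$, $|ab|=|a|+|b|$, and $[y]_+=\max(y,0)$. For a function $\phi$ of one symbol or of two adjacent symbols, $\av{\phi}$ denotes its sum over $S_i$ divided by $n$. For the source list, $\av{\phi}_\infty$ is the limit of $\av{\phi}$ as $n\to\infty$ with $i$ fixed. If $\phi\ge0$, stationarity gives ${\rm E}\av{\phi}\le\av{\phi}_\infty$.

We shall use three lemmata.

{\bf Lemma 1}: {\it Two factors of the text which spell the same word, and which both begin and end at symbol boundaries of $S_i$, are parsed identically in $S_i$.}

{\bf Lemma 2}: {\it For every $\epsilon>0$ there is a $\delta>0$ such that, almost surely, the following holds for all large $n$ and all families $F$ of at most $\delta n$ disjoint factors of $x_1^n$. Let $M(w)$ be the number of members of $F$ that spell the same word as $w$, and let $s(w)=\log(n/M(w))$. Then
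\be
 \sum_{w\in F}\big[s(w)-h|w|\big]_+\le\epsilon n. \label{up}
\ee
If all words in $F$ are spelled by symbols of some list of at most $n/\log^2n$ substitutions, then also
\be
 \sum_{w\in F}\big[h|w|-s(w)\big]_+\le\epsilon n. \label{low}
\ee}

{\bf Lemma 3}: {\it Fix $\beta<1$. For the sample list, almost surely, along any sequence with $i\to\infty$ and $i\le n^\beta$,
\begin{align}
 \av{1}&=O(1/\log i), \label{l3a}\\
 \av{[h|a|-\log i]_+}&\to0, \label{l3b}\\
 \av{[\log i-h|ab|]_+}&\to0. \label{l3c}
\end{align}
For the source list, the same holds for $\av{\cdot}_\infty$ as $i\to\infty$.}

By Lemma 1, counting symbols or pairs of $S_i$ is the same as counting the words that they spell. Lemma 2 says that, in any sparse parsing, a word of length $\ell$ typically occurs about $n2^{-h\ell}$ times, as long as this number is large. Lemma 3 says that $(\log i)/h$ is typically an upper limit for the length of one symbol and a lower limit for the length of two.

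For Lemma 1, note that no replacement in the first $i$ steps straddles an end of either factor. In each step the left-to-right scan therefore enters both factors at their first symbols. By induction it makes the same replacements in both.

The proof of Lemma 2 starts from the log-sum inequality. Let $Q$ be non-negative weights on words, with total at most 1, and let $\delta<1/e$. Then
\be
 \sum_{w\in F}\big[s(w)+\log Q(w)\big]_+\le r\log{n\over r}\le\delta n\log{1\over\delta},
 \label{logsum}
\ee
where $r$ is the number of members of $F$ whose term is positive.

Fix $\epsilon'>0$. Choose $k$ so that $g_p=-\log{\rm prob}(x_p|x_{p-k}^{p-1})$ has mean $h_k\le h+\epsilon'$. Almost surely $0\le g_p\le G$ for some constant $G$. For a word $w$, define $\Lambda(w)$ by charging $\log m$ for each of its first $k$ letters, charging each further letter as in $g_p$, and adding $2\log(|w|+1)$. Then $\sum_w2^{-\Lambda(w)}\le1$.

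Let $e_p=|(g_p+\ldots+g_{p+L-1})/L-h_k|$, with $L$ so large that ${\rm E}\,e_p\le\epsilon'$. Almost surely $\sum_{p\le n}e_p\le2\epsilon'n$ for large $n$. On any interval $I$ we have
\[
 \sum_{p\in I}g_p\le h_k|I|+\sum_{p\in I}e_p+GL .
\]
Hence any $r\le2\delta n$ disjoint factors satisfy
\begin{align}
 \sum\big[\Lambda(w)-h|w|\big]_+&\le3\epsilon'n+r(GL+k\log m)\nonumber\\
 &\quad+2r\log(1+n/r)\le4\epsilon'n, \label{code}
\end{align}
if $\delta$ is small enough. Adding Eq.~(\ref{logsum}) with $Q=2^{-\Lambda}$ gives Eq.~(\ref{up}).

For Eq.~(\ref{low}), let $F'$ consist of the members with $h|w|>s(w)$. We describe $x_1^n$ as follows. The list of substitutions and the multiplicities of the words in $F'$ take $O(n/\log n)$ bits. The starting positions of the members of $F'$ take $O(\delta\log(1/\delta))n$ bits. Each member is then identified with $\lceil s(w)\rceil$ bits, and each remaining gap $w$ is written with $\lceil\Lambda(w)\rceil$ bits. By Eq.~(\ref{code}) the total is at most
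\[
 hn-\sum_{w\in F'}\big(h|w|-s(w)\big)+5\epsilon'n
\]
for small $\delta$ and large $n$. On the other hand, at most $2^{(h-\epsilon')n+1}$ strings have a description shorter than $(h-\epsilon')n$. By the Shannon-McMillan-Breiman theorem and the Borel-Cantelli lemma, $x_1^n$ is almost surely not among them for large $n$. Taking $\epsilon'=\epsilon/6$ proves Lemma 2.

We turn to Lemma 3, first for the sample list. There are fewer than $n$ replacements altogether, so some step $j\le i$ makes at most $n/i$ of them. By the greedy rule, no pair occurs more than $2n/i$ times in $S_{j-1}$, even if overlaps are counted. There are at most $2\sqrt i$ words of length at most $\lambda=\log i/(2\log m)$. By Lemma 1, pairs of such lengths occur at most $4n/\sqrt i$ times in total. Longer pairs occur at most $2n/\lambda$ times. Thus $S_{j-1}$, and hence $S_i$, has $O(n/\log i)$ symbols, which is Eq.~(\ref{l3a}).

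Equation~(\ref{l3b}) follows by applying Eq.~(\ref{low}) to the symbols of $S_i$ and adding Eq.~(\ref{logsum}) with $Q=1/(i+m)$ on these symbols. For Eq.~(\ref{l3c}), divide the pairs of $S_{j-1}$ into those at odd and those at even positions. Each family consists of disjoint factors and has $s(w)\ge\log i-2$. So Eq.~(\ref{up}) gives the claim for the pairs of $S_{j-1}$. Every pair of $S_i$ contains the pair of $S_{j-1}$ that straddles the same boundary, and the claim follows for $S_i$.

For the source list we choose a step $j\le i$ whose replacements have frequency at most $1/i$ per letter. We then repeat the argument, letting $n\to\infty$ before $i\to\infty$. This completes the proof of Lemma 3.

The lemmata give an explicit formula for the error.

{\bf Theorem 1:} {\it Let $h>0$ and $\beta<1$, and let $i=i(n)\to\infty$ with $i\le n^\beta$. Then
\be
 \hat h(n,i)=h-\av{[h|ab|-\log n]_+}+o(1), \label{bias}
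\ee
almost surely for the sample list and in probability for the source list. In the same sense, with $\theta=\log i/\log n$,
\be
 h\min(1,\theta^{-1}-1)-o(1)\le\hat h(n,i)\le h+o(1). \label{range}
\ee
In particular, $\hat h(n,i)\to h$ if $i\le n^{1/2+o(1)}$.}

To prove this, we first note that Eqs.~(\ref{l3a}) and (\ref{l3b}) also hold for the source list on the finite sample, in probability, by Markov's inequality. For that list, the symbol covering a given position has $h|a|>2\log i$ with probability at most $(2/h)\av{[h|a|-\log i]_+}_\infty\to0$. So with either list $S_i$ covers $n-o(n)$ letters, and its first and last symbols have length $o(n)$. Now write
\be
 n\hat h=\sum_{a,b}n_{ab}\log{n\over n_{ab}}-\sum_an_a\log{n\over n_a}.
 \label{two}
\ee
By Eqs.~(\ref{up}) and (\ref{low}), the second sum is $hn+o(n)$.

In the first sum we again divide the pairs into two families of disjoint factors. Replacing $n_{ab}$ by the multiplicity within each family changes the sum by at most $N=o(n)$. We claim that in each family
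\be
 \sum_w\big|s(w)-\min(h|w|,\log n)\big|=o(n). \label{min}
\ee
One direction follows from Eq.~(\ref{up}) and $s(w)\le\log n$. For the other, consider first the pairs with $M(w)\ge\log^3n$. There are at most $n/\log^3n$ kinds of them. We append one substitution for each kind to the list, and apply Eq.~(\ref{low}). Each remaining pair has $s(w)\ge\log n-3\log\log n$. Their number is at most $\min(N,(i+m)^2\log^3n)=O(n/\log n)$, as one sees by treating $i\le n^{1/3}$ and $i>n^{1/3}$ separately. This proves Eq.~(\ref{min}). The lengths of all pairs add up to $2n-o(n)$, so Eq.~(\ref{bias}) follows.

Finally, $[h|ab|-\log n]_+$ is at most the sum of $[y-\frac12\log n]_+$ over $y=h|a|$ and $y=h|b|$, and
\[
 \big[y-\tfrac12\log n\big]_+\le\big[1-\tfrac1{2\theta}\big]_+\,y+[y-\log i]_+ .
\]
By Eq.~(\ref{l3b}), the average in Eq.~(\ref{bias}) is therefore at most $h[2-1/\theta]_++o(1)$. This gives Eq.~(\ref{range}) and ends the proof.

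The usual finite sample corrections replace the logarithm of a count by a function that differs from it by a bounded amount, such as a digamma function. This changes Eq.~(\ref{two}) by $O(N)=o(n)$. All our statements about $\hat h$ thus hold for such corrected estimates too.

\section{A limit for all sources}

According to Eq.~(\ref{bias}), a source can tolerate more than $\sqrt n$ substitutions only if its pairs are shorter than Eq.~(\ref{l3b}) requires. In other words, two symbols of nearly maximal length must rarely be adjacent. To see how far this can go, we undo the substitutions, so that merging becomes splitting. We use the same letter for a block and for its length.

{\bf Lemma 4}: {\it For every $0<\kappa<1/\rho$ there is an $\eta>0$ for which the following is impossible. An interval is partitioned into blocks. One of them, $x$, has length 1 and has at least two blocks on either side. Blocks are split into two pieces, one at a time, until after finitely many splits all are shorter than $1/20$. Whenever a block $z$ is split,

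{\rm (A)} each neighbour of $z$, together with the piece of $z$ next to it, has length at least $(1-\eta)z$, and

{\rm (B)} each neighbour of $z$ has length at most $\kappa z$.}

{\bf Lemma 5}: {\it For every $\gamma<\rho^2$ there is a $\delta>0$, depending only on $\gamma$ and $h$, with the following property. For the source list and all large $t$, there is an $i$ with $t/60\le\log i\le t$ and
\be
 \av{[h|ab|-\gamma\log i]_+}_\infty\ge\delta. \label{long}
\ee
For the sample list and fixed $0<\beta<1$, the same holds almost surely for all large $n$, with $t=\beta\log n$ and with $\av{\cdot}$ in place of $\av{\cdot}_\infty$.}

Condition (A) comes from the greedy rule, through Lemma 3. Condition (B) expresses the assumption that all pairs are short. The plastic number enters through the equivalence
\be
 \kappa<1/\rho\quad\Longleftrightarrow\quad\kappa^2<{1\over1+\kappa}. \label{kappa}
\ee

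To prove Lemma 4, assume that such a process exists. We write $u\lesssim v$ for $u\le v+O(\eta)$, with an absolute constant. The blocks whose splits we analyse lie in $x$ or in one of its two initial neighbours, so they have neighbours on both sides. We repeatedly use the following fact.

(O) If two blocks are adjacent and one of them has length at least $1/20$, then the longer one is split while the shorter one is still intact, and the ratio of their lengths is at most $\kappa$.

Indeed, one of the two is split eventually, and (B) applies to the first such split.

Consider the split of a block $z$ with $1/10\le z\le1$. Call its longer piece $z_+$ and its shorter piece $z_-$. At the time of the split, let $f(z)$ be the neighbour of $z$ next to $z_+$, and $g(z)$ the neighbour next to $z_-$. By (O) we have $z_-\le\kappa z_+$, hence $z_+\ge z/(1+\kappa)$. If $f(z)>z_+$, then (O) and (B) would give $z_+\le\kappa f(z)\le\kappa^2z$, contrary to Eq.~(\ref{kappa}). Thus $f(z)\le\kappa z_+$ by (O). Together with (A) this gives
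\be
 z_-\lesssim f(z)\le\kappa z_+,\qquad {z\over1+\kappa}\le z_+\lesssim g(z).
 \label{r1}
\ee
In particular, for small $\eta$, $g(z)$ exceeds $f(z)$ by an amount bounded below independently of $\eta$.

Now let $z\ge1/5$. The piece $z_+$ is longer than both its neighbours $f(z)$ and $z_-$, so it is split while they are intact. Since $z_-\lesssim f(z)$, the last remark, applied to $z_+$, forces
\be
 f(z_+)=z_-,\qquad g(z_+)=f(z), \label{orient}
\ee
as identities between blocks. Denote the longer and shorter pieces of $z_+$ by $z_{++}$ and $z_{+-}$. Using Eq.~(\ref{r1}) for $z_+$ and for $z$, we get
\be
 z_{++}\lesssim f(z),\qquad z_-\le\kappa z_{++}\lesssim\kappa^2z_+ . \label{r2}
\ee
By Eq.~(\ref{orient}), the new neighbour of $f(z)$ is $z_{+-}$. If $z\ge2/5$, we can apply Eq.~(\ref{r2}) to $z_+$ as well, and obtain $z_{+-}\lesssim\kappa^2z_{++}\lesssim\kappa^2f(z)$. Later splits can only shorten this neighbour. We have shown:

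(P) If $2/5\le z\le1$, then by the time $f(z)$ is split, its neighbour inside $z$ has length $\lesssim\kappa^2f(z)$.

We apply this to the two sides of the block $c=x_-$. Put $b=g(x)$. By Eq.~(\ref{r1}) and (B),
\[
 {1\over1+\kappa}\le x_+\lesssim b\le\kappa .
\]
For small $\eta$ it follows that $x_+\ge2/5$, $b\ge2/5$, $c\ge1/10$ and $b>c$. By Eq.~(\ref{orient}) we have $c=f(x_+)$, so (P) applies on one side of $c$.

On the other side, $b$ is split while $c$ is its neighbour. If $c=g(b)$, then Eq.~(\ref{r1}) gives $c\gtrsim b/(1+\kappa)\gtrsim x_+/(1+\kappa)$. But $c\lesssim\kappa^2x_+$ by Eq.~(\ref{r2}), and this contradicts Eq.~(\ref{kappa}) for small $\eta$. Hence $c=f(b)$, and (P) applies on this side too.

So when $c$ is split, both its neighbours have length $\lesssim\kappa^2c$. But Eq.~(\ref{r1}) requires $g(c)\gtrsim c/(1+\kappa)$. This contradicts Eq.~(\ref{kappa}) once more, and Lemma 4 is proven.

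For Lemma 5 we may assume $\gamma>1$. Since $\rho^2=1+1/\rho$, we can choose $\kappa$ with $\gamma-1<\kappa<1/\rho$. Take $0<\eta<1/10$ so small that Lemma 4 holds with $3\eta$ in place of $\eta$, and that
\be
 (\gamma+\eta)(1+\eta)/(1-\eta)\le1+\kappa. \label{eta}
\ee
Put $t_k=t(1+\eta)^{-k}$ and $i_k=\lfloor2^{t_k}\rfloor$ for $0\le k\le K$, where $K$ is the first index with $t_K\le t/50$. Call a symbol $a$ of $S_{i_k}$ bad if $h|a|>(1+\eta)t_k$. Call a pair $ab$ of $S_{i_k}$ bad if
\[
 h|ab|<(1-\eta)t_k\quad{\rm or}\quad h|ab|>(\gamma+\eta)t_k .
\]

Suppose that Eq.~(\ref{long}) fails for all the $i_k$. By this assumption and Lemma 3, the number of bad objects per letter is at most $60(K+1)\delta/(\eta t)+o(1/t)$. Each of them meets at most two symbols of $S_{i_0}$, and thus at most seven windows of six consecutive symbols. By Eq.~(\ref{l3b}), there are at least $(h-o(1))/t$ such windows per letter. If we take $\delta=\eta h/(500(K+1))$, some window therefore meets no bad object.

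Inside this window we undo the replacements one at a time, from $S_{i_0}$ back to $S_{i_K}$. Let $x$ be the longer of the two middle symbols. Then $hx\ge(1-\eta)t/2$, so all final blocks are shorter than $x/20$.

Consider a split of a block $z$ that occurs between $S_{i_k}$ and $S_{i_{k+1}}$. The block lies in a symbol of $S_{i_k}$, so $hz\le(1+\eta)t_k$. Any two adjacent blocks contain a pair of $S_{i_{k+1}}$, so their total length is at least $(1-\eta)t_{k+1}/h\ge(1-3\eta)z$. This is (A). Applied to the two pieces of $z$, the same bound gives $hz\ge(1-\eta)t_{k+1}$. Finally, $z$ and a neighbour lie within a pair of $S_{i_k}$, so their total length is at most $(\gamma+\eta)t_k/h$. By Eq.~(\ref{eta}) this gives (B). After rescaling so that $x=1$, we have a contradiction to Lemma 4. This proves Lemma 5.

We can now state the lower bound.

{\bf Theorem 2:} {\it Consider any stationary ergodic source with finite alphabet and $h>0$.

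{\rm (a)} For the source list and every $\theta^*<\theta<1$, there is a $c>0$ such that
\[
 {\rm prob}\big(\hat h(n,\lfloor n^\theta\rfloor)\le h-c\big)\ge c
\]
for infinitely many $n$.

{\rm (b)} For the sample list, every $0<\gamma<\rho^2$ and every $0<\beta\le1/2$, there is a $c>0$ such that, almost surely for all large $n$, the following happens at some step $n^{\beta/60}\le i\le n^\beta$. Any collection of at most $i^\gamma$ kinds of pairs misses at least a fraction $c$ of the pairs of $S_i$.}

For (a), choose $\gamma$ with $1/\theta<\gamma<\rho^2$. Take a large $i$ that satisfies Eq.~(\ref{long}), and an $n$ with $\lfloor n^\theta\rfloor=i$. Then $\log n\le\gamma\log i$. Pairs with $h|ab|>4\log i$ contribute at most $4\av{[h|a|-\log i]_+}_\infty=o(1)$ to Eq.~(\ref{long}). The other pairs have length $O(\log n)$, so only a vanishing fraction of them, in expectation, is cut by the ends of the sample. Therefore $D=\av{[h|ab|-\log n]_+}$ satisfies ${\rm E}D\ge\delta-o(1)$. Since $0\le D\le2h$, we have $D\ge\delta/2$ with probability at least $\delta/(4h)-o(1)$. Now apply Eq.~(\ref{bias}).

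For (b), take the step $i$ provided by Lemma 5, and any collection of at most $i^\gamma$ kinds. Since $i+i^\gamma\le n/\log^2n$, we can apply Eq.~(\ref{low}) to the pairs of these kinds, separately at odd and even positions. Adding Eq.~(\ref{logsum}) with $Q=i^{-\gamma}$, we see that they contribute $o(1)$ to $\av{[h|ab|-\gamma\log i]_+}$. If the other pairs form a fraction $u$ of all pairs, then by Eqs.~(\ref{l3a}) and (\ref{l3b}) they contribute at most $2u\av{1}\log i+o(1)=O(u)+o(1)$. The total is at least $\delta$, so $u$ is bounded below. This ends the proof.

\section{Two extremal sources}

Our examples are built from the Padovan morphism
\[
 \sigma:\quad A\to BC,\quad B\to A,\quad C\to B,
\]
and from a version of it with alternating orientation,
\begin{align*}
 \tau:\quad&A^+\to C^-B^-,\quad A^-\to B^+C^+,\\
 &B^\pm\to A^\pm,\quad C^\pm\to B^\pm .
\end{align*}
Both are primitive, with Perron eigenvalue $\rho$. We use the standard facts that the subshift of a primitive morphism has zero entropy and a unique invariant measure, that word frequencies converge uniformly in it, and that each of its points is a shifted image of another of its points \cite{queffelec}.

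Draw a sequence from this measure and call it the skeleton. Attach to each letter $C$, $B$, $A$ (of either sign) an independent, uniformly random label of 2, 3, 4 bits, respectively. The labelled letters form a source $\mu_\sigma$ with 28 letters, or a source $\mu_\tau$ with 56 letters. Each is a factor of the product of an ergodic process with an iid process, and hence is ergodic. Its entropy $h>0$ is the mean number of label bits per letter.

On these sources NSRPS can be followed exactly. Call $BC$, $C^-B^-$ and $B^+C^+$ the {\it inner} pairs. A morphism sends a pair $uv$ to the pair formed by the last letter of the image of $u$ and the first letter of the image of $v$. Every pair in the skeleton is obtained by iterating this map, starting from an inner pair. For $\sigma$ the orbit is
\[
 BC\to(AB\to CA\to BB\to AA\to CB\to BA),
\]
where the part in parentheses repeats periodically. For $\tau$ the two orbits are
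\begin{align*}
 C^-B^-\to(&B^-A^-\to A^-B^+\to C^+A^+\\
 &\to B^+C^-\to A^+B^-),\\
 B^+C^+\to(&A^+B^+\to B^-A^+\to A^-C^-\\
 &\to C^+B^-\to B^+A^-).
\end{align*}
The essential difference is that two letters $A$ can be adjacent for $\sigma$, but never for $\tau$.

Let $\pi_0$ be the frequency of an inner pair. For $\tau$ it is the same for both inner pairs, since the incidence matrix is symmetric under the exchange of signs. Let $\pi_1,\ldots,\pi_L$ be the frequencies along a cycle, where $L=6$ for $\sigma$ and $L=5$ for $\tau$. The morphism stretches long words by the factor $\rho$, so $\rho\pi_1=\pi_0+\pi_L$ and $\rho\pi_{k+1}=\pi_k$. Using $\rho-\rho^{-4}=1$, we get
\be
 \pi_k={\pi_0\,\rho^{1-k}\over\rho-\rho^{1-L}}\le\pi_0\,\rho^{1-k}. \label{pi}
\ee
Thus no pair is more frequent than an inner pair. The non-inner pairs made of a $B$ and a $C$ have $k\ge4$, and hence frequency less than $\pi_0/2$.

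Inner pairs do not recur in the cycles, so their occurrences are exactly the images of the letters $A$. The skeleton is therefore partitioned, for each $j\ge0$, into blocks of {\it level} $j$, the $j$-th images of single letters. The types of these blocks form again a sequence of the subshift. Level $j+1$ is obtained from level $j$ by joining the inner pairs, which are disjoint.

Level $j$ blocks of types $C,B,A$ carry $q_j,q_{j+1},q_{j+2}$ label bits, where
\[
 q_0,q_1,\ldots=2,3,4,5,7,9,12,\ldots,\quad q_{j+3}=q_{j+1}+q_j .
\]
This sequence is strictly increasing, and $q_{j+1}/q_j\to\rho$. By the uniform convergence of letter frequencies, a block with $q$ bits has length $(1+o(1))q/h$ as $j\to\infty$. Let {\it phase} $j$ consist of the substitutions of all labelled inner pairs of level $j$, in any order.

{\bf Lemma 6}: {\it For both sources, the source list consists of the phases $0,1,2,\ldots$, in this order. Fix $\beta<1$. Almost surely for large $n$, the sample list begins with all the phases for which $q_{j+3}\le\beta\log n$, in the same order. During these phases, apart from $O(\log n)$ letters at the ends of the sample, it parses the text into blocks of the current and the next level.}

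To see this, suppose that the phases before $j$ and part of phase $j$ have been carried out. Each remaining labelled inner pair has frequency $\varphi_j=\pi_02^{-q_{j+3}}$ per level $j$ block, since earlier replacements in this phase do not touch it. Any other pair of current symbols has frequency at most $\varphi_j/2$. There are three cases. If it consists of a $B$ and a $C$ of level $j$, we use Eq.~(\ref{pi}). If it consists of two other level $j$ blocks, its skeleton has frequency at most $\pi_0$ and it carries at least one more bit, because two letters $C$ are never adjacent. If it contains a symbol created in this phase, each of its occurrences contains a specified labelled inner pair and a specified third block, which carries at least two more bits. This proves the statement on the source list.

For the sample list we condition on the skeleton. The sample contains $n_j=\Theta(n/q_j)$ blocks of level $j$, and $n_j\varphi_j$ is at least a fixed positive power of $n$. The count of any labelled pair or triple of consecutive blocks is a sum of at most three binomial variables. Its mean is $(1+o(1))n_j\varphi_j$ for inner pairs, and at most $(1/2+o(1))n_j\varphi_j$ in the three cases above. Only polynomially many patterns are involved. By Chernoff's bound and the Borel-Cantelli lemma, almost surely for large $n$, all counts of the first kind lie between $0.9n_j\varphi_j$ and $1.1n_j\varphi_j$, and all others are below $0.7n_j\varphi_j$.

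It remains to control the ends. Suppose that a stretch of the sample is correctly parsed at level $j$. During phase $j$, only its first and last blocks can be joined to symbols outside it. So the correctly parsed stretch loses at most two blocks at each end per phase, which makes $O(q_j)=O(\log n)$ letters in total. This changes any count by $O(\log n)$, far less than the margin $0.2n_j\varphi_j$. Lemma 6 follows by induction on the steps.

Phase $j$ has $2^{q_{j+3}}$ steps for $\mu_\sigma$, and twice as many for $\mu_\tau$. The number $I_j$ of steps before phase $j\ge1$ therefore satisfies
\be
 q_{j+2}\le\log I_j\le q_{j+2}+2. \label{Ij}
\ee

{\bf Theorem 3:} {\it The following holds with either list.

{\rm (a)} For $\mu_\sigma$ and every $1/2<\theta<1$, there is a $c>0$ such that $\hat h(n,\lfloor n^\theta\rfloor)\le h-c$ with probability tending to one along an infinite sequence of $n$.

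{\rm (b)} For $\mu_\tau$, the estimate $\hat h(n,i)$ is consistent whenever $i\to\infty$ and $i\le n^{\theta^*+o(1)}$. In the same range, for any $\gamma>\rho^2$, some $i^\gamma$ kinds of pairs cover all pairs of $S_i$ except for a fraction that tends to zero in probability.}

For (a), choose $n$ with $\lfloor n^\theta\rfloor=I_j$. By Lemma 6, after $I_j$ steps the sample is parsed into level $j$ blocks. The pairs of type $AA$ occur $\Theta(n/q_j)$ times, and each has $h|ab|=(2+o(1))q_{j+2}$. By Eq.~(\ref{Ij}), $\log n=(1/\theta+o(1))q_{j+2}$. As $1/\theta<2$, the average in Eq.~(\ref{bias}) is bounded away from zero.

For (b), let $I_j\le i<I_{j+1}$. Then $q_{j+3}\le(\rho+o(1))\log i\le(1/\rho+o(1))\log n$, so Lemma 6 covers phase $j$. Since two blocks of type $A$ are never adjacent, a pair of level $j$ blocks carries at most
\[
 q_{j+2}+q_{j+1}=q_{j+4}\le(\rho^2+o(1))\log i
\]
bits. For the same reason, two symbols created in phase $j$ are never adjacent. A pair that contains such a symbol thus carries at most $q_{j+3}+q_{j+2}=(\rho^2+o(1))q_{j+3}$ bits.

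Fix $\epsilon>0$. If $\log i<(1-\epsilon)q_{j+3}$, the symbols created in phase $j$ form a fraction $O(i2^{-q_{j+3}})=o(1)$ of all symbols. This holds in expectation for the source list, and by the counts above for the sample list. In this case, and trivially in the opposite case, all but a vanishing fraction of the pairs carry at most
\be
 (\rho^2+o(1))(1-\epsilon)^{-1}\log i \label{bits}
\ee
bits. The exceptional pairs, including those at the ends, have total length $o(n)$.

Since $\rho^2\log i\le(1+o(1))\log n$, each non-exceptional pair has $[h|ab|-\log n]_+\le(\epsilon+o(1))h|ab|$. The average in Eq.~(\ref{bias}) is thus at most $2h\epsilon+o(1)$, and $\epsilon$ was arbitrary. Finally, the pairs have a bounded number of skeleton types. By Eq.~(\ref{bits}) with small $\epsilon$, the non-exceptional ones are therefore of at most $i^\gamma$ kinds. This ends the proof.

The morphism $\tau$ also gives a bound in the problem of de Bruijn and Erd\H os \cite{dbe}. There one inserts points on a circle, one at a time, and compares the largest and the smallest sum of two adjacent gaps. Korsky \cite{korsky} proved that the upper limit of their ratio is at least $5/3$, and conjectured that it is at least 2.

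Start with two gaps of types $A^-$ and $B^+$, and give the types $A,B,C$ relative lengths $\rho^2,\rho,1$. Apply $\tau$ repeatedly, splitting the gaps of type $A$ one at a time. Only the pairs listed above ever occur. During a round, in the units valid at its start, two adjacent gaps have total length at most $\rho^2+\rho$ and at least $(\rho+1)/\rho=\rho^2$. The ratio never exceeds $1+1/\rho=\rho^2<1.755$, so the conjectured bound does not hold. We do not claim that $\rho^2$ is optimal in that problem, where (A) need not hold. Nor have we compared it with the constructions of Bevan quoted in \cite{korsky2}.

\section{Conclusions}

For ergodic sources of positive entropy, the number of substitutions that is always safe in Grassberger's estimate is $n^{1/2+o(1)}$. This answers the question of \cite{bcg} up to the $o(1)$ in the exponent, and supplies the analogue of the block theorem that was missing in \cite{cgm}. With the source list, no source allows an exponent above $1/\rho^2$, and one source attains it. Bounded corrections to the logarithms of the counts change neither limit.

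For the English text of \cite{grass}, the two exponents correspond to about $1.2\times10^4$ and $4.5\times10^4$ substitutions, compared with the 6000 that were made. These figures are only indicative, since our results are asymptotic and ignore factors $n^{o(1)}$. They suggest that the computation stopped not far from a limit inherent in the estimator. They also show a danger in extrapolating the curve $\hat h(n,i)$: beyond the safe range it can keep falling after it has passed the true entropy.

Two questions remain open. First, we have not proven Theorem 2(a) for the sample list. Lemma 5 compares different steps of one list, whereas the lists learned from samples of different lengths need not be related. Secondly, we have not determined the exponent of an iid or Markov source. With the source list it lies between $1/2$ and $1/\rho^2$. We expect it to be $1/2$, since we see nothing that would keep two long symbols apart in such a text, but we have no proof.

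\end{document}
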